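# Worst-case optimality of partial path relaxations for path programming with fixed charges

Claude

*Autonomous unpublished manuscript*

## Abstract

A partial path relaxation gives up part of the column generation bound in return for tractability. We determine how much must be given up when tasks are partitioned into paths of at most $L$ tasks, every path pays the same fixed charge, and the formulation does not depend on the arc costs. Consider multigraphs with a fixed number of at least two resources with windows, and fix $L$ and $d$. The best worst-case ratio between the path bound and the bound of a linear formulation of degree $d$ in the network size is exactly $\lceil L/(2d+1)\rceil$. A partial path relaxation attains this ratio, and every smaller ratio requires degree $d+\frac12$. We also obtain the exact ratio when the arc costs are bounded away from zero.

For sizes $S$ between a polynomial in the network size and an exponential in $L$, two further results hold up to constant factors. Without resources, but with optional tasks, the best ratio is $\Theta(L/\log S)$. For unit-demand vehicle routing with depot distances one and other distances in $[1,2]$, it is $1+\Theta(1/\log S)$, even among semidefinite formulations. No complexity assumption is used.

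**Keywords:** Path programming, Partial path relaxation, Column generation, Extended formulations, Vehicle routing

## 1 Introduction

We study how strong a small formulation of a path programming problem can be. In these problems, which include crew scheduling and vehicle routing, tasks are assigned to resource-feasible paths. The linear programming (LP) relaxation with one variable per path yields a strong bound, which we call the path bound. Its pricing problem is in general strongly NP-hard [9].

Dollevoet, Pecin and Spliet [8] replace paths by partial paths, building on earlier formulations for vehicle routing [7, 18]. They show that the pricing problem can always be made polynomial for a fixed number of classical resources, and that the bound may drop. They do not bound the drop. Dollevoet, Munari and Spliet [7] prove that the capacitated vehicle routing problem (CVRP) has no strongest compact formulation unless P = NP. They propose to search instead for the strongest formulation whose size is a polynomial of a given degree.

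This leaves two questions. How much do partial paths lose? Could an entirely different formulation of the same size lose less? We answer both in the worst case, for problems in which a path may start and end at any task and pays a uniform fixed charge.

Our main result, Theorem 1, is exact. Fix the number $r\ge2$ of resources and the maximum number $L$ of tasks on a path, and allow parallel arcs as in [8]. Up to logarithmic factors, partial paths of $2d+1$ tasks can be written as an LP of degree $d$ in the network size. This LP loses at most a factor $\lceil L/(2d+1)\rceil$. No linear formulation of degree below $d+\frac12$ loses less, even on acyclic networks with two resources.

Theorems 2 and 3 concern networks without resources, where the difficulty is that paths must be elementary. Partial paths of length $\Theta(\log S)$ then fit in size $S$. We show that their loss is optimal up to a constant factor, first for directed networks with optional tasks and then for a class of metric CVRP instances.

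The lower bounds apply to every formulation chosen independently of the arc costs. This includes multi-commodity flow models, lift-and-project relaxations, and $ng$-route relaxations [2] with fixed memory sets. They do not apply to cuts or branching decisions chosen after the costs are known.

The upper bounds combine familiar tools: meeting in the middle [13], which underlies bidirectional labeling [20], and color coding [1], which was used for extended formulations in [14]. The lower bounds use the factorization method of Yannakakis [22] in its approximate form [6].

The closest lower bounds are those of Kothari, Meka and Raghavendra [15], Lee, Raghavendra and Steurer [16], and Pelleriti and Pokutta [17]. They determine the exponent of the size at best up to a constant factor, whereas an exact ratio requires the exponent itself. We obtain it from a new rank bound, Proposition 6. Its proof uses the hyperplane separation argument of [21] and the idea from [11] of fixing the coordinates on which a rectangle has low entropy. Codes with bounded independence on both sides also appear in [17]. Theorem 2 combines [15] with a new network built from switches of the kind introduced in [10]. Such switches were used in [3] to show that long directed paths are NP-hard to approximate. Theorem 3 is a short reduction from [17].

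Section 2 defines the problem and the ratio of a formulation, and Section 3 analyzes the partial path relaxation. Section 4 proves its optimality for fixed degree. Sections 5 and 6 treat elementarity and vehicle routing, and Section 7 concludes.

## 2 Path programming with fixed charges

### 2.1 Problem description

A *network* $G$ has a set $V$ of $n$ tasks and a set $A$ of arcs between distinct tasks. Parallel arcs are allowed, and we write $|G|=n+|A|$. Some tasks may be *optional*, and the others are *mandatory*. The network also has a length limit $L$ and $r\ge0$ resources. Task $v$ has a nonempty window $[\underline q^v,\overline q^v]\subseteq\mathbb R^r$, and arc $a$ has a consumption $t^a\in\mathbb R^r$.

A *route* is an elementary path with at most $L$ tasks that admits vectors $q^v\in[\underline q^v,\overline q^v]$ with $q^v\ge q^u+t^a$ for each of its arcs $a=(u,v)$. These are the classical resources of [8]. The source and sink are left implicit, so a route may start and end anywhere. In particular, single tasks and subpaths of routes are routes.

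Given arc costs $c\ge0$, a route $P$ costs $1+c(P)$. The first term is the fixed charge. A *solution* is a set of disjoint routes covering all mandatory tasks. The *path bound* $z_{\rm PP}(c)$ is the minimum of $\sum_P(1+c(P))\lambda_P$ over all $\lambda\ge0$ satisfying

$$\sum_{P\ni v}\lambda_P=1\quad(v\text{ mandatory}),\qquad \sum_{P\ni v}\lambda_P\le1\quad(v\text{ optional}).\tag{1}$$

### 2.2 Formulations and their ratio

We represent a solution by $(N,\theta)$, where $N$ is its number of routes and $\theta\in\{0,1\}^A$ indicates its arcs. A *linear formulation* for $G$ is a polyhedron $K$, in any dimension, with an affine map to $(N,\theta)$-space whose image contains all solutions. Its *size* is its number of inequalities. Equations are free and coefficients are arbitrary. A *semidefinite formulation* uses a linear matrix inequality instead, and its size is the order of the matrix.

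Let $z_K(c)$ be the infimum of $N+c^T\theta$ over $K$. For $\gamma\in[0,1)$, we say that $K$ has *$\gamma$-ratio at most $\rho$* if

$$z_{\rm PP}(c)\le\rho\,z_K(c)\qquad\text{whenever }c_a\ge\gamma\text{ for all }a\in A.$$

The case $\gamma=0$ allows all nonnegative costs.

The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that sum to it. The following observation is standard [6, 22].

**Proposition 1.** *Let $K$ be a polyhedron with $s$ inequalities. Let $(\pi_x)$ be points of $K$, and let $(\ell_y)$ be affine functions that are nonnegative on $K$. Then the matrix $(\ell_y(\pi_x))$ has nonnegative rank at most $s+1$.*

*Proof.* By Farkas' lemma, each $\ell_y$ agrees on $K$ with a nonnegative combination of the $s$ slacks and the constant one. Evaluate this identity at the points $\pi_x$. □

## 3 A partial path relaxation

Section 3.1 gives the relaxation and bounds its loss. Section 3.2 shows how to write it with few inequalities.

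### 3.1 Formulation and LP bound

Fix an integer $k\ge1$, and put

$$m=\lceil L/k\rceil-1,\qquad \rho_k=1+\frac{(1-\gamma)m}{1+\gamma km}.$$

For $\gamma=0$ we have $\rho_k=\lceil L/k\rceil$.

A *block* is a route with at most $k$ tasks. The relaxation $\mathrm{PR}_k$ has a variable $\lambda_P\ge0$ for each block. It also has a variable $w_a\ge0$ for each arc, indicating that $a$ links two blocks. Let $\chi^P$ be the arc incidence vector of $P$. The constraints are (1) and

$$w(\delta^-(v))\le\sum_{P\text{ starts at }v}\lambda_P,\qquad w(\delta^+(v))\le\sum_{\substack{P\text{ ends at }v\\ P\text{ has }k\text{ tasks}}}\lambda_P\qquad\forall v\in V,\tag{2}$$

$$N=\sum_P\lambda_P-w(A),\qquad \theta=w+\sum_P\lambda_P\chi^P,\qquad w(A)\le mN.\tag{3}$$

**Proposition 2.** *$\mathrm{PR}_k$ is a linear formulation with $\gamma$-ratio at most $\rho_k$.*

*Proof.* Cut each route of a solution after every $k$ tasks. This uses at most $m$ links per route and gives a feasible point.

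Now take any feasible point, with objective value $z$. If $w=0$, then $z\ge z_{\rm PP}(c)$, so assume $w\ne0$. The vector $\lambda$ satisfies (1). Hence

$$z_{\rm PP}(c)\le\sum_P(1+c(P))\lambda_P=z+w(A)-c^Tw\le z+(1-\gamma)w(A).$$

By (2), the blocks with $k-1$ arcs have total weight at least $w(A)$. Therefore $\theta(A)\ge kw(A)$, and (3) gives $z\ge(1/m+\gamma k)w(A)$. Combining the two estimates yields $z_{\rm PP}(c)\le\rho_kz$. □

The same guarantee holds for the relaxation of [8] with partial paths of roughly length $k$, provided that the length limit is modeled as a resource and $k$ divides $L-1$. To see this, delete from each partial path its first arc and any arc to the sink. What remains is a block or is empty, and deleted arcs between tasks become links. The concatenation constraints give (2). Summing the resource constraints for length gives $\theta(A)\le(L-1)N$, and hence $w(A)\le(L-1)N/k=mN$.

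### 3.2 Size of the relaxation

Listing all blocks can take order $|G|^{k-1}$ variables. Far fewer suffice.

**Proposition 3.** *There is a linear formulation with the same bound as $\mathrm{PR}_k$ and with size*

1. *$O(|G|^d\log^{r+1}|G|)$, if $k=2d+1$ and $d\ge1$ and $r$ are fixed;*
2. *$2^{O(k)}|G|\log|G|$, if $r=0$.*

*Proof.* The tasks of a block, and its last task, are linear functions of its first task and $\chi^P$. It therefore suffices to describe, for each $j\le\min\{k,L\}$, the cone generated by the vectors (indicator of the first task, $\chi^P$) of the blocks with $j$ tasks.

For the first claim, split such a block at a middle task $v$ into halves $P_1,P_2$ with $\lceil(j-1)/2\rceil$ and $\lfloor(j-1)/2\rfloor$ arcs. There are $O(|G|^d)$ possible halves. Let $\alpha(P_1)$ be the componentwise smallest feasible resource vector at the end of $P_1$. Let $\beta(P_2)$ be the largest one at the start of $P_2$. Two halves form a block precisely when they share only $v$ and $\alpha(P_1)\le\beta(P_2)$.

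For each resource, rank all these values. Encode an $\alpha$-value by twice its rank, and a $\beta$-value by twice its rank plus one. The codes have $O(\log|G|)$ bits. Now $\alpha\le\beta$ holds precisely when the two codes have a common prefix that is followed by 0 for $\alpha$ and by 1 for $\beta$.

Also choose $O(\log|G|)$ subsets of $V$ such that, for any two disjoint sets of at most $d$ tasks, some subset contains the first and avoids the second. Random subsets work, since each succeeds with probability at least $4^{-d}$.

A *class* consists of a task $v$, one chosen subset $U$, and one prefix per resource. It contains the first halves that end at $v$, otherwise lie in $U$, and continue each prefix with 0. It contains the second halves that start at $v$, otherwise avoid $U$, and continue each prefix with 1.

Every first and second half in a class form a block, and every block arises in this way. Each half lies in $O(\log^{r+1}|G|)$ classes. Introduce a nonnegative variable for each membership of a half in a class. In each class, require the first and second halves to have equal total weight. The vector of a block is the sum of a contribution from each half, so this system describes the cone.

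For the second claim, a random coloring of $V$ with $k$ colors is injective on a given set of at most $k$ tasks with probability at least $e^{-k}$. Hence there are $2^{O(k)}\log|G|$ colorings such that every block has distinct colors under at least one of them. For one coloring, these blocks are the paths in an acyclic graph whose nodes are pairs (current task, set of colors used). Nonnegative flows in these graphs describe the cone. □

## 4 Optimality among formulations of fixed degree

We can now state the main result.

**Theorem 1.** *Fix integers $d\ge1$, $r\ge2$ and $L>2d+1$, and a number $\gamma\in[0,1)$.*

1. *Every network with at most $r$ resources and length limit $L$ has a linear formulation of size $O(|G|^d\log^{r+1}|G|)$ with $\gamma$-ratio at most $\rho_{2d+1}$.*
2. *For every $\rho<\rho_{2d+1}$ there are infinitely many acyclic networks, with two resources, length limit $L$ and no optional tasks, on which every linear formulation with $\gamma$-ratio at most $\rho$ has size at least*
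$$|G|^{d+1/2}/\log^{O(1)}|G|.$$

The first part follows from Propositions 2 and 3. For the second, we construct a linear code in Section 4.1 and derive a matrix of large nonnegative rank from it in Section 4.2. In Section 4.3 we realize this matrix in a network.

Throughout, $k=2d+1$ and $p$ is a large prime. Implied constants do not depend on $p$.

### 4.1 A generic code

Write a vector $x\in\mathbb F_p^{2k}$ as $(x_1,\dots,x_k)$ with $x_i\in\mathbb F_p^2$, and let $[k]=\{1,\dots,k\}$. Let $C$ be a subspace of dimension $k$, and let $D=C^\perp$. For $T\subseteq[k]$, denote by $C_T$ and $D_T$ the subspaces on which all entries indexed by $T$ vanish. Call a subset of $[k]$ *small* if it has at most $d$ elements.

The second property below is a weighted variant of the higher-order MDS property of [5].

**Proposition 4.** *For fixed $h$ and all sufficiently large $p$, the space $C$ can be chosen as follows.*

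1. *Any $k$ of the $2k$ coordinates determine an element of $C$, and likewise of $D$.*
2. *Let $T,S,R$ be a partition of $[k]$ into small sets, and let $a_i$ be integers with $0<|a_i|\le h$ for $i\in S$. Then $\sum_{i\in S}a_i\langle x_i,y_i\rangle$ is a nondegenerate bilinear form on $C_T\times D_T$.*

*Proof.* Let $C$ be the row space of a $k\times2k$ matrix $E$. If all maximal minors of $E$ are nonzero, the first property holds for $C$, and by duality for $D$. Then $C_T$ and $D_T$ both have dimension $k-2|T|$.

Suppose that $x=uE\in C_T$ is in the left kernel of the form. The orthogonal complement of $D_T$ is the sum of $C$ and the space of vectors supported on $T$. So there is $u'$ such that

$$(uE)_i=0\ \ (i\in T),\qquad (u'E)_i=a_i(uE)_i\ \ (i\in S),\qquad (u'E)_i=0\ \ (i\in R).$$

These are $2k$ equations in the $2k$ unknowns $(u,u')$. It suffices that their determinant is nonzero.

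This determinant is a nonzero polynomial in the entries of $E$ when $p>h$. Indeed, pair up the $2k$ coordinates, using $k-2|T|$ pairs between $S$ and $R$, $k-2|S|$ pairs between $T$ and $R$, and $k-2|R|$ pairs between $T$ and $S$. Let row $j$ of $E$ be the indicator of pair $j$. The two equations belonging to that pair force $u_j=u'_j=0$.

The product of all these determinants and all maximal minors is a nonzero polynomial of degree bounded in terms of $k$ and $h$. It takes a nonzero value once $p$ exceeds this degree. □

### 4.2 A matrix of large nonnegative rank

For $x\in C$ and $y\in D$, put $\zeta_i=\langle x_i,y_i\rangle$. Let $I=\{1,\dots,\lfloor(p-1)/k\rfloor\}\subseteq\mathbb F_p$, and define

$$M(x,y)=|\{i:\zeta_i\notin I\}|.$$

The $\zeta_i$ sum to zero, whereas $k$ elements of $I$ cannot. Hence $1\le M\le k$.

Fix $\varepsilon\in(0,1)$. Let $\varphi$ be the multiple of

$$\zeta\mapsto\Bigl(1+\cos2\pi\Bigl(\frac{\zeta}{p}-\frac1{2k}\Bigr)\Bigr)^h$$

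that has mean one on $\mathbb F_p$. As $h$ grows, the corresponding density on $\mathbb R/\mathbb Z$ concentrates at $1/(2k)$. We can therefore fix $h$ such that, for all large $p$,

$$\frac1p\sum_{\zeta\notin I}\varphi(\zeta)\le\frac{\varepsilon}{2k}.\tag{4}$$

Choose $C$ by Proposition 4 for this $h$.

Write $e(\zeta)=\exp(2\pi\mathrm i\zeta/p)$ and $g=\varphi-1$. The function $g$ is a combination of the characters $e(a\zeta)$ with $0<|a|\le h$. Its coefficients have modulus at most one, because $\varphi$ is nonnegative with mean one. Define

$$W(x,y)=\sum_{U\text{ small}}\ \prod_{i\in U}g(\zeta_i).$$

Then $|W|\le\kappa$, where $\kappa=(1+2h)^k$.

The function $W$ imitates a distribution under which the $\zeta_i$ are independent and almost always in $I$. No such distribution exists, but large rectangles cannot detect this.

**Proposition 5.** *Let $\Delta\ge1$. Let $\mathcal X\subseteq C$ and $\mathcal Y\subseteq D$ satisfy $|\mathcal X||\mathcal Y|\ge4(p\Delta)^k$. If $X$ and $Y$ are independent and uniform on these sets, then*

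$$\mathbb E\,W(X,Y)\ge-2\kappa\,(1+k\log_2p)^{2^{k+1}}\Delta^{-1/2}.$$

*Proof.* For $x\in\mathcal X$ and $U\subseteq[k]$, let $s_U(x)=\lfloor-\log_2\Pr[X_U=x_U]\rfloor$. Partition $\mathcal X$ into classes on which all the numbers $s_U$ are constant. There are at most $(1+k\log_2p)^{2^k}$ classes. Partition $\mathcal Y$ in the same way.

Fix classes $\mathcal X'$ and $\mathcal Y'$, and let $J$ be the indicator of $(X,Y)\in\mathcal X'\times\mathcal Y'$. It suffices to prove that $\mathbb E[JW]\ge-2\kappa\Delta^{-1/2}$.

Put $H(U)=s_U(\mathcal X')+s_U(\mathcal Y')$ and $\Lambda=\log_2(p\Delta)$. Then $H(\emptyset)=0$ and $H([k])\ge k\Lambda$. Choose a small set $T$ minimizing $H(T)-2|T|\Lambda$. The minimum is at most zero, so

$$H(T')-H(T)\ge2|T'\setminus T|\Lambda\quad\text{for all small }T'\supseteq T,\tag{5}$$

$$H([k])-H(T)\ge(k-2|T|)\Lambda.\tag{6}$$

The terms of $W$ with $U\subseteq T$ sum to $\prod_{i\in T}\varphi(\zeta_i)\ge0$.

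Consider any other small set $U$, and put $S=U\setminus T\neq\emptyset$. Condition on $X_T$ and $Y_T$, which keeps $X$ and $Y$ independent. The factors indexed by $U\cap T$ become constants of modulus at most $2h$. Expand the other factors into characters $e(\sum_{i\in S}a_i\zeta_i)$ with $0<|a_i|\le h$. Over all $U$, the moduli of the resulting coefficients sum to at most $\kappa$. It remains to show that

$$\Bigl|\mathbb E\Bigl[J\,e\Bigl(\sum_{i\in S}a_i\zeta_i\Bigr)\Bigm|X_T,Y_T\Bigr]\Bigr|\le2\Delta^{-1/2}.\tag{7}$$

Let $B$ be a nondegenerate bilinear form on two $j$-dimensional spaces over $\mathbb F_p$. Suppose that $f_1,f_2$ have $\ell_1$-norm at most one. Parseval's identity and Cauchy–Schwarz give

$$\Bigl|\sum_{u,v}f_1(u)f_2(v)e(B(u,v))\Bigr|\le p^{j/2}\|f_1\|_2\|f_2\|_2\le\bigl(p^j\|f_1\|_\infty\|f_2\|_\infty\bigr)^{1/2}.\tag{8}$$

Suppose first that $T\cup S$ is small. Take $j=2|S|$ and $f_1(u)=\Pr[X\in\mathcal X',X_S=u\mid X_T]$, and define $f_2$ likewise. The definition of the classes gives

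$$\|f_1\|_\infty\le2^{1+s_T(\mathcal X')-s_{T\cup S}(\mathcal X')},$$

and similarly for $f_2$. By (5), $\|f_1\|_\infty\|f_2\|_\infty\le4(p\Delta)^{-j}$. Now (8) yields (7).

If $T\cup S$ is not small, its complement is small. The conditioned vectors range over cosets $x^0+C_T$ and $y^0+D_T$. In these coordinates, $\sum_{i\in S}a_i\zeta_i$ is the nondegenerate form of Proposition 4, plus terms that depend on only one of the two vectors.

Let $f_1$ and $f_2$ be the conditional probabilities of the individual vectors, restricted to the two classes. Absorb the one-sided terms into them as phases. With $j=k-2|T|\ge1$, inequality (6) gives $\|f_1\|_\infty\|f_2\|_\infty\le4(p\Delta)^{-j}$. Again (8) yields (7). □

**Proposition 6.** *For all large $p$, the matrix $M-\varepsilon$ has nonnegative rank at least $p^k/\log^{O(1)}p$.*

*Proof.* All expectations in this proof are over uniform $(x,y)\in C\times D$.

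Let $a\in\mathbb F_p^k$ have between one and $d+1$ nonzero entries. We claim that the form $\sum_ia_i\langle x_i,y_i\rangle$ is not identically zero. Otherwise the vectors $(a_ix_i)_i$, for $x\in C$, would lie in $C$. They form a space of dimension at least two and vanish on $k-1$ common coordinates. This contradicts the first property in Proposition 4. It follows that $|\mathbb E\,e(\sum_ia_i\zeta_i)|\le1/p$.

The function $W(M-\varepsilon)$ is a sum of $O(1)$ products, each involving at most $d+1$ of the $\zeta_i$. The Fourier coefficients of an indicator on $\mathbb F_p$ have $\ell_1$-norm at most $\sqrt p$. So, up to an error $O(p^{-1/2})$, we may compute its expectation as if the $\zeta_i$ were independent and uniform.

Under that distribution, $W$ has mean one, and the mean of $W\cdot1[\zeta_i\notin I]$ is the left-hand side of (4). Consequently,

$$\mathbb E[W(M-\varepsilon)]\le-\varepsilon/2+O(p^{-1/2}).\tag{9}$$

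Take $\Delta=(\log_2p)^{2^{k+3}}$. The lower bound in Proposition 5 then has the form $-\delta$ with $\delta=o(1)$. A rectangle that is too small for Proposition 5 has measure at most $4(\Delta/p)^k$. Hence the indicator $F$ of any rectangle satisfies

$$\mathbb E[WF]\ge-\delta\,\mathbb E[F]-4\kappa(\Delta/p)^k.\tag{10}$$

Integrating over level sets extends (10) to every product $F(x,y)=F_1(x)F_2(y)$ with $F_1,F_2$ taking values in $[0,1]$.

Suppose that $M-\varepsilon$ is a sum of $s$ nonnegative rank-one matrices. Each has entries at most $k$, so each is $k$ times such a product. Summing (10) gives

$$\mathbb E[W(M-\varepsilon)]\ge-\delta k-4k\kappa s(\Delta/p)^k.$$

Comparison with (9) shows that $s=\Omega((p/\Delta)^k)$. □

### 4.3 A network with two resources

We encode the equations of $C$ in the digits of resource consumptions, as is customary in knapsack reductions such as [19].

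*Proof of Theorem 1, part 2.* We may assume that $\rho\ge1$. Recall that $m=\lceil L/k\rceil-1$, so $m\ge1$ and $km+1\le L$. Choose $\varepsilon\in(0,1)$ such that

$$\rho\bigl(1+\gamma km+(1-\gamma)m\varepsilon\bigr)\le1+\gamma km+(1-\gamma)m.\tag{11}$$

This is possible because $\rho<\rho_k$. Take $C$, $D$ and $M$ as in Section 4.2.

The tasks are $0,1,\dots,km$, and arcs lead only from a task to the next. The tasks $(j-1)k,\dots,jk$ form *stage* $j$. Each stage has $k$ positions for arcs.

Write the equations of $C$ as $\sum_iH_ix_i=0$, with $k\times2$ matrices $H_i$. For $\xi\in\mathbb F_p^2$, let $h_i(\xi)\in\{0,\dots,p-1\}^k$ represent $H_i\xi$.

- In position $i<k$ there is one arc for each $\xi$, with *label* $\xi$ and *digit vector* $h_i(\xi)$.
- In position $k$ there is one arc for each $\xi$ and each $\sigma\in[k]^k$, with label $\xi$ and digit vector $h_k(\xi)+p\sigma$.

Thus $|G|=\Theta(p^2)$.

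Read digit vectors as integers in base $B=2kp$. Adding one vector from each position produces no carries. Let $\Omega$ be the integer with all $k$ digits equal to $kp$. An arc whose digit vector has value $\omega$ consumes $(\omega,B^k-\omega)$. The window of task $jk$ is the single point $j(\Omega,kB^k-\Omega)$. All other windows are $[0,mkB^k]^2$.

If a route traverses a whole stage, the two resources force the values $\omega$ in that stage to sum to exactly $\Omega$. Its labels then form an element of $C$. Conversely, for $x\in C$ the entries of $\sum_ih_i(x_i)$ are multiples of $p$ below $kp$, so a suitable $\sigma$ makes the sum equal to $\Omega$. Using these arcs in every stage gives a route $P_x$ through all tasks.

For $y\in D$, define costs $c^y$ as follows. An arc in position $i$ with label $\xi$ costs $\gamma$ if $\langle\xi,y_i\rangle\in I$. Otherwise it costs one and is called *expensive*. The solution consisting of $P_x$ costs

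$$1+\gamma km+(1-\gamma)m\,M(x,y).\tag{12}$$

Consider any $\lambda\ge0$ satisfying (1). Let $u$ be the weight of the routes that end before task $km$, and let $b$ be the total flow on expensive arcs. The routes have total weight $1+u$, and the total arc flow is $km-u$. The cost is therefore $1+\gamma km+(1-\gamma)(u+b)$.

The routes through the first task of a stage have total weight one. Since $M\ge1$, each of them ends before the last task of that stage or uses an expensive arc in it. Thus $u+b\ge m$, and

$$z_{\rm PP}(c^y)\ge1+\gamma km+(1-\gamma)m.$$

If $K$ has $\gamma$-ratio at most $\rho$, then (11) gives $z_K(c^y)\ge1+\gamma km+(1-\gamma)m\varepsilon$ for every $y$. By (12) and Proposition 1, the nonnegative rank of $M-\varepsilon$ is at most the size of $K$ plus one. Proposition 6 completes the proof, since $p^k=\Theta(|G|^{d+1/2})$. □

Parallel arcs are needed only for the two bounds to coincide exactly. To remove them, replace each task by $Z=k^kp^2$ copies, indexed modulo $Z$. Replace the $j$th arc between two tasks by the $Z$ arcs from copy $i$ to copy $i+j$. The result is a simple graph with $n=\Theta(p^2)$ tasks, and the proof applies with all costs multiplied by $Z$.

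A simple graph has $O(n^d)$ paths with at most $d-1$ arcs, so the proof of Proposition 3 writes $\mathrm{PR}_{2d-1}$ in size $n^{d+o(1)}$. For $d\ge2$, the best ratio at that size on simple graphs therefore lies between $\rho_{2d+1}$ and $\rho_{2d-1}$.

## 5 Elementarity

Without resources, Proposition 3 allows much longer blocks. We show that their loss is again unavoidable.

**Theorem 2.** *There are constants $c_1,C_1>0$ for which the following holds.*

1. *For every $k$, every network without resources has a linear formulation of size $2^{O(k)}|G|\log|G|$ with $0$-ratio at most $\lceil L/k\rceil$.*
2. *If $L\ge2$ and $C_1\log L\le k\le L/C_1$, there is a network without resources, with optional tasks and $|G|\le L^{C_1}$, on which every linear formulation with $0$-ratio at most $L/(8k)$ has size at least $2^{c_1k}$.*

On networks of size at most $L^{C_1}$, the best ratio at size $S$ is thus $\Theta(L/\log S)$ for $L^C\le S\le2^{L/C}$, where $C$ is a suitable constant. The first part again follows from Propositions 2 and 3.

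### 5.1 A parity system

For $F:\{\pm1\}^\nu\to\mathbb R_{\ge0}$, let $\deg_+F$ be the least $j$ such that $F$ is a sum of nonnegative functions of at most $j$ variables each. We use Theorem 1.7 of [15].

> There are constants $c_0,C_0>0$ and functions $g_b:\{0,1\}^b\times\{0,1\}^b\to\{\pm1\}$ with the following property. If $F\ge0$ is a function of $n'$ variables with mean one, and $b\ge C_0\log n'$, then the matrix $F(g_b(x_1,y_1),\dots,g_b(x_{n'},y_{n'}))$ has nonnegative rank at least $2^{c_0b(\deg_+(F+1/n')-8\deg F)}$.

For some $\alpha>0$ and all large even $\nu$, there is a cubic graph $\Gamma$ on $\nu$ vertices in which every set $U$ of at most $\nu/2$ vertices has at least $\alpha|U|$ outgoing edges [4]. Give each edge a variable in $\{\pm1\}$. For a vertex $i$, let $\psi_i$ be the product of its three variables, with the sign reversed at one fixed vertex. Then $\prod_i\psi_i=-1$, so $\Phi=\sum_i(1-\psi_i)/2$ is at least one.

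The following argument is Grigoriev's [12]. Put $\Psi=\sum_{|U|<\nu/2}\prod_{i\in U}\psi_i$. Then $\mathbb E\Psi=1$ and $\mathbb E[\Psi\Phi]=0$. Let $J$ be a set of fewer than $\alpha\nu/4$ edges. Averaging $\Psi$ over the variables outside $J$ keeps only the sets $U$ whose outgoing edges lie in $J$. These sets have fewer than $\nu/4$ vertices, so they form a group under symmetric difference. The remaining sum is a character summed over a group, and is nonnegative. Hence

$$\deg_+(\Phi-\varepsilon)\ge\alpha\nu/4\qquad\text{for all }\varepsilon\in(0,1).\tag{13}$$

### 5.2 Switches and trees

We need routes of $O(\nu b)$ tasks that assign a $b$-bit string to every edge of $\Gamma$. For each vertex of $\Gamma$, a single arc of the route must identify the three incident strings. This requires exponentially many alternatives in $b$, and a route must avoid visiting most of them.

A *switch* has tasks $e,f,e',f'$ and $u_i,v_i,w_i$ for $i\in\{0,1\}$. Its arcs are

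$$e\to u_i\to v_i\to e',\qquad f'\to w_i\to u_{1-i}\to f,\qquad v_i\to w_i.$$

The two arcs $v_i\to w_i$ are its *passages*. Other arcs may enter the switch only at $e,f',v_i$, and may leave it only from $f,e',w_i$.

Suppose that $P$ and $P'$ are disjoint paths, that $P$ visits $e$ and ends outside the switch, and that $P'$ starts outside the switch and visits $f$. Trace $P$ forward and $P'$ backward. If $P$ chooses $u_i$, then $P'$ comes from $u_{1-i}$. This forces $v_i$ on $P$ and $w_i$ on $P'$, and then $e'$ on $P$ and $f'$ on $P'$.

So one passage is blocked. The other is free, and all its other neighbors in the switch are used. It can therefore only be traversed from its tail to its head. Either passage can be the free one.

We now build a *gadget*. For each edge of $\Gamma$, take a complete binary tree whose leaves are the $b$-bit strings. For each vertex, take one whose leaves are the triples of strings for its three edges. An *incidence* is a vertex of $\Gamma$ together with one of its edges.

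Each tree node $\sigma$ has tasks $e_\sigma$ and $f_\sigma$. It also has a task $g^\iota_\sigma$ for each incidence $\iota$ involving the owner of the tree. Each inner node $\sigma$ has a stack of switches, in which the tasks $e',f'$ of one switch are the tasks $e,f$ of the next. The stack begins with $e_\sigma,f_\sigma$ and ends with $e'_\sigma,f'_\sigma$.

Each child $\tau$ of $\sigma$ has the following connections.

- A *leading* connection from $e'_\sigma$ to $e_\tau$.
- A *trailing* connection from $f_\tau$ to $f'_\sigma$.
- For each $\iota$, a *trailing* connection from $g^\iota_\sigma$ to $g^\iota_\tau$ in a vertex tree, or from $g^\iota_\tau$ to $g^\iota_\sigma$ in an edge tree.

Each trailing connection runs through one passage of its own switch in the stack of $\sigma$. The leading connection of the other child runs through the other passage. A stack thus has at most eight switches, and a leading connection runs through at most four passages in series.

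Order the trees. For each leaf $\tau$, add arcs $e_\tau\to e_\sigma$ and $f_\sigma\to f_\tau$, where $\sigma$ is the root of the next tree. After the last tree, use new tasks $e_*$ and $f_*$ instead.

For each incidence $\iota$, add an arc from $g^\iota$ at each leaf of its vertex tree to $g^\iota$ at the leaf of its edge tree that carries the matching string. This creates a track from the root of the vertex tree to the root of the edge tree. Join all tracks in series, starting at $e_*$ and ending at a new task $o$. Finally, add the arc $o\to f_*$.

The gadget is entered at $e_\sigma$ and left from $f_\sigma$, where $\sigma$ is the root of the first tree.

**Proposition 7.** *An elementary path that enters the gadget, visits $o$ and leaves the gadget selects one leaf in every tree. These leaves agree with a single assignment $x$ of strings to the edges of $\Gamma$, and every track is traversed through the selected leaves. Conversely, every assignment arises from such a path with at most $\kappa_0\nu b$ tasks, for an absolute constant $\kappa_0$.*

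*Proof.* Let $P$ be the part of the path up to $o$, and let $P'$ be the rest. Suppose that $P$ visits $e_\sigma$ and $P'$ visits $f_\sigma$ for an inner node $\sigma$, as is the case at the first root. Applying the switch property along the stack, $P$ reaches $e'_\sigma$ and $P'$ comes from $f'_\sigma$.

Next, $P$ follows the leading connection of some child $\tau$. This shows that all trailing connections of the other child are blocked. So $P'$ comes from $f_\tau$. By induction, the two paths select one branch in every tree, and $P$ reaches $e_*$.

Now $P$ enters the first track. In the vertex tree it must follow the selected branch, after which it crosses to a leaf of the edge tree. Suppose that this leaf is not the selected one, and let $\tau$ be its highest ancestor off the selected branch, possibly the leaf itself.

The tasks of the subtree at $\tau$ can be left in only two ways. One is a trailing connection of $\tau$, which is blocked. The other is an arc to the task $e$ of the next root, or to $e_*$, which has already been visited. So $P$ could not reach $o$. The leaf is therefore the selected one, and $P$ follows its branch to the root. Repeating this for every track proves the first claim.

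For the converse, select the branches prescribed by $x$. At each node on them, free the leading and trailing connections of the selected child. These use different switches. The resulting path has $O(1)$ tasks per tree level, and there are $O(\nu b)$ levels in total. □

### 5.3 The lower bound

*Proof of Theorem 2, part 2.* Put $m=\lfloor(L-1)/k\rfloor$ and $b=\lceil C_0\log(2L^2)\rceil$. Let $\nu$ be the largest even integer with $\kappa_0\nu b<k$. If $C_1$ is large enough, then $\nu$ exceeds any prescribed constant, $\nu b=\Omega(k)$, and $m\ge L/(2k)\ge2$.

Take tasks $s_0,\dots,s_m$, and place a copy of the gadget between $s_{j-1}$ and $s_j$ for each $j$. The tasks $s_j$ and the copies $o_j$ of $o$ are mandatory. All others are optional. The network has size $O(m\nu2^{3b})=L^{O(1)}$. Each assignment $x$ gives a solution with a single route of at most $mk+1\le L$ tasks.

Let $y$ be another assignment of strings to the edges. For each vertex $i$ of $\Gamma$, choose one of its tracks. An arc of this track that leaves a leaf of the vertex tree identifies three strings $x_j$. Give it cost $(1-\psi_i)/2$, evaluated at the corresponding values $g_b(x_j,y_j)$. All other arcs cost zero.

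A traversal of the gadget as in Proposition 7 then costs $\Phi(x,y):=\Phi((g_b(x_j,y_j))_j)\ge1$. The solution for $x$ costs $1+m\Phi(x,y)$.

Consider any $\lambda\ge0$ satisfying (1), with total weight $N$. Let $\mu_j$ be the weight of the routes containing $s_{j-1}$, $o_j$ and $s_j$. Every other route through $o_j$ has an end inside gadget $j$. Hence $\sum_j(1-\mu_j)\le2N$, and the cost is at least $N+\sum_j\mu_j\ge m/2$.

A formulation with $0$-ratio at most $L/(8k)\le m/4$ therefore has bound at least two for every $y$. By Proposition 1, its size plus one is at least the nonnegative rank of the matrix $\Phi(x,y)-1/m$.

Regard $\Phi$ as a function of $n'=2\nu m\le2L^2$ variables by adding unused ones. This only duplicates rows and columns of the matrix, and it preserves (13). Let $F$ be $\Phi-1/m$ divided by its mean, which is at most $\nu$. Then $F+1/n'$ is a positive multiple of $\Phi-\varepsilon$ for some $\varepsilon\ge1/(2m)$. By (13) and the theorem of [15], the nonnegative rank is at least $2^{c_0b(\alpha\nu/4-24)}=2^{\Omega(k)}$. □

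## 6 A vehicle routing example

Consider the CVRP with $n$ unit-demand customers and an unlimited fleet of vehicles of capacity $L$. Call an instance *bounded* if all depot distances equal one and all other distances are symmetric and lie in $[1,2]$. Such instances are metric.

Halving all distances gives the problem of Section 2 on the complete directed graph, with no resources, no optional tasks and $c_a\in[\frac12,1]$. The path bound is the usual set partitioning bound with elementary routes.

**Theorem 3.** *There are constants $c_2,k_0>0$ such that the following holds whenever $k_0\le k\le L\le n$.*

1. *A linear formulation of size $2^{O(k)}n^2\log n$ satisfies $z_{\rm PP}\le(1+1/k)z_K$ on all bounded instances.*
2. *Every linear or semidefinite formulation that satisfies $z_{\rm PP}\le(1+c_2/k)z_K$ on all bounded instances has size at least $2^{c_2k}$.*

*Proof.* For $\gamma=\frac12$ we have $\rho_k\le1+1/k$, which gives the first part.

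For the second we use Main Theorem 5 of [17]. Consider a linear or semidefinite feasible region with one point for each tour on $k$ cities. Suppose that each $(1,2)$-metric has an affine function that equals the tour length at these points and is at least $\mathrm{OPT}/1.0088$ on the whole region. Here $\mathrm{OPT}$ is the optimal tour length. The theorem states that the region has size $2^{\Omega(k)}$.

Form $q=\lfloor n/k\rfloor$ groups of $k$ customers. Given a $(1,2)$-metric $\ell$ on $k$ cities, put $c_{uv}=\frac12+\ell_{uv}/(4k)$ within each group, and $c_{uv}=1$ otherwise. Routes can be split at arcs of cost one without changing their cost. We therefore need only consider routes within a group, and single ungrouped customers.

A path $P$ on $j$ cities extends to a tour with $k-j+1$ further edges. So $\ell(P)\ge\mathrm{OPT}-2(k-j+1)$. As a route it costs

$$\frac{j+1}2+\frac{\ell(P)}{4k}\ \ge\ \frac jk\Bigl(\frac{k+1}2+\frac{\mathrm{OPT}-2}{4k}\Bigr).$$

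Summing with weights that satisfy (1) gives

$$z_{\rm PP}\ge z_0:=q\Bigl(\frac{k+1}2+\frac{\mathrm{OPT}-2}{4k}\Bigr)+n-qk.$$

Since $z_0\le2qk$, the assumed ratio implies $z_K\ge z_0-2c_2q$.

To a Hamiltonian path $P$ on the $k$ cities, associate the solution that uses $P$ in every group and serves ungrouped customers alone. The affine function

$$\frac{4k}q\bigl(N+c^T\theta-n+qk\bigr)-2k(k+1)$$

equals $\ell(P)$ at this solution. It is at least $\mathrm{OPT}-2-8c_2k$ on $K$.

Add at most $k^2$ nonnegative variables, summing to one, for the edge that closes the path, and add its length to the function. The result takes the tour lengths at the points representing tours. It is at least $\mathrm{OPT}-1-8c_2k$ on the whole region. Because $\mathrm{OPT}\ge k$, this exceeds $\mathrm{OPT}/1.0088$ when $c_2\le1/2000$ and $k\ge1000$. The size of $K$ is therefore $2^{\Omega(k)}$. □

For a suitable constant $C$ and $n^C\le S\le2^{L/C}$, the best relative gap at size $S$ on bounded instances is thus $\Theta(1/\log S)$. In particular, for $d\ge C$ and $L\ge Cd\log_2n$, the best formulation of size $n^d$ has gap $\Theta(1/(d\log n))$, and partial paths attain it.

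## 7 Conclusions

Partial paths are a simple way to make pricing tractable, and in the three settings studied here their loss is unavoidable. With two or more resources on multigraphs, no cost-independent linear formulation of the same degree has a better worst-case ratio. When elementarity is the source of difficulty, the same holds up to constant factors.

These statements concern the worst case, so particular applications may admit stronger formulations. They also assume a uniform fixed charge. Theorem 1 does not address a single resource, semidefinite formulations, or sizes between degree $d+\frac12$ and degree $d+1$. We have not determined whether optional tasks can be avoided in Theorem 2.
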